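\documentclass[reprint,amsmath,amssymb,pra,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\W}{\mathrm{W}_1}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Certifying a generative model in the quantum Wasserstein distance is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A transport tolerance grades the defect of a quantum generative model by the number of qubits it affects, and diagnostics are judged by how well they track it.
We determine the complexity of checking such a tolerance on the prepared state when the circuits of the generator and of the target are both known.
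Estimating the quantum Wasserstein distance of order one is $\PSPACE$-complete.
Hardness holds for pure states with nonnegative amplitudes, prepared by logarithmic-depth circuits of $R_Y$ and CNOT gates that differ in a single gate, and under the promise that the distance on $n$ qubits is either at most $n^{29/30}$ or a constant fraction of $n$.
The depth is optimal up to a constant factor, since the same gap is efficiently decidable for targets of depth $(\log_2 n)/100$.
Thus the transport distance between two pure states is as hard as the diamond distance between two channels, although their trace distance is easy to estimate.
Barring collapses of complexity classes, no efficient diagnostic tracks this distance even within a small power of $n$, and no polynomial-size critic of a quantum Wasserstein adversarial network does so either, however it is trained.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

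A quantum generative model prepares a state that is either sampled or handed coherently to another algorithm, as in distribution loading~\cite{Zoufal}. In both uses one must first decide whether the output is close to its target. Transport distances suit this decision because they separate a fault on a few qubits from a fault on a finite fraction of them.

Leyton-Ortega and Hamilton~\cite{LOH} recently examined which diagnostics certify a Born machine built from $R_Y$ and CNOT gates. They found that the Fisher trace is fixed by the architecture and that every normalized kernel is nearly blind to some parity defect. Their certificate therefore rests on the Hamming transport distance, which they identify as the diagonal restriction of the quantum Wasserstein distance $\W$ of De Palma \emph{et al.}~\cite{DMTL}. On these circuits the classical and quantum Fisher matrices agree almost everywhere, and a state with nonnegative amplitudes is determined by its Born distribution. One might hope that for so classical a family some better diagnostic of the circuit would deliver $\W$ itself.

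The same need arises in training. Kiani \emph{et al.}~\cite{Kiani} built an adversarial network on $\W$, replaced the distance by a lower bound from few-body observables, and named this replacement as the central limitation of the method. A weaker, local distance can be estimated efficiently~\cite{DKP}.

To our knowledge, the complexity of $\W$ was bounded only by what it inherits from other problems. It is a semidefinite program of exponential size. It lies within a factor $n$ of the trace distance~\cite{DMTL}, which makes it $\mathsf{BQP}$-hard on pure states and $\mathsf{QSZK}$-hard on mixed ones~\cite{Watrous}. Between uniform distributions on two cosets of a code it equals the distance between the cosets~\cite{KN}, which is $\mathsf{NP}$-hard to approximate~\cite{ABSS}. The $\#\mathsf{P}$-hardness known for classical transport concerns exact or exponentially precise evaluation~\cite{TSKN}.

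Here we show that estimating $\W$ is $\PSPACE$-complete. The hardness already holds for pure, real-amplitude, logarithmic-depth generators. It excludes at once a constant additive error on $\W/n$ and a polynomial multiplicative error on $\W$. The problem is thus equivalent to distinguishing two quantum channels~\cite{RW}.

The reason is that reading a qubit disturbs it. A classical coupling may inspect an entire string for free before it moves a bit, whereas quantum transport pays for each qubit it inspects. We use this to make a static state play the verifier of an interactive proof: each challenge is stored at an address determined by the preceding messages, so that cheap transport must commit to a message before it learns the reply.

Several tools are borrowed. We start from the protocol of Shamir~\cite{Shamir} and Shen~\cite{Shen}, and draw its challenges from a random table as in the Fiat--Shamir transformation~\cite{FS,CCH}. A bit is hidden along the paths of a graph by the connectivity secret-sharing scheme of Benaloh and Rudich (see Ref.~\cite{Beimel}). Our first witness is an adversary matrix~\cite{HLS}, built from Zhandry's compressed oracle~\cite{Zhandry} and analyzed through the instability idea of Chiesa \emph{et al.}~\cite{CMS}. The encoding uses polynomial designs~\cite{NW} and the codes of Wills \emph{et al.}~\cite{Wills}, and the last step is a Lipschitz extension in the spirit of Ref.~\cite{JLS}. What we add is a table of polynomial size that encodes a $\PSPACE$ computation, and a way to turn its adversary matrix into a witness of extensive transport distance.

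Section~\ref{sec:setup} defines the problem and Sec.~\ref{sec:results} states the results. Section~\ref{sec:table} constructs the table, and Sec.~\ref{sec:states} converts it into a pair of states. Section~\ref{sec:discussion} discusses noise and the case of measured outputs, whose exact complexity we leave open, and Sec.~\ref{sec:conclusion} concludes. The remaining proofs are in Appendix~\ref{app:proofs}.

\section{Setting}\label{sec:setup}

\subsection{The transport distance}

For a traceless Hermitian operator $X$ on $n$ qubits, the transport norm~\cite{DMTL} is
\begin{equation}\label{eq:w1}
\|X\|_{\W}=\min\Bigl\{\tfrac12\sum_{i=1}^n\|X_i\|_1 : X=\sum_i X_i,\ \Tr_iX_i=0\Bigr\},
\end{equation}
with the $X_i$ Hermitian, and $\W(\varrho,\varrho')=\|\varrho-\varrho'\|_{\W}\le n$. We use three facts from Ref.~\cite{DMTL} (Definition~6, Propositions~2 and~5). The unit ball consists of the operators $\sum_i(\xi_i-\xi_i')$ with $\xi_i,\xi_i'\succeq0$, $\Tr_i\xi_i=\Tr_i\xi_i'$ and $\sum_i\Tr\,\xi_i=1$. Every traceless $X$ obeys $\|X\|_{\W}\le\frac n2\|X\|_1$. If tracing out some set of $\ell$ qubits annihilates $X$, then $\|X\|_{\W}\le\ell\|X\|_1$.

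We measure the sensitivity of an observable by
\begin{equation}
\lambda(O)=\max_P\|POP-O\|,
\end{equation}
where $P$ runs over single-qubit Pauli operators and $\|\cdot\|$ is the operator norm. The Pauli twirl of $O$ on qubit $i$ acts trivially on that qubit and lies within $\frac34\lambda(O)$ of $O$. Subtracting it in the $i$th term of Eq.~\eqref{eq:w1} gives
\begin{equation}\label{eq:dual}
|\Tr\,O(\varrho-\varrho')|\le\tfrac32\,\lambda(O)\,\W(\varrho,\varrho').
\end{equation}

\subsection{Generators and the decision problem}

In \emph{transport certification} we are given two circuits that prepare $n$-qubit states, the target $\varrho$ and the generator output $\varrho'$, possibly by discarding other qubits. We are also given tolerances $0\le\tau_1<\tau_2\le n$ whose difference is at least inverse polynomial in the input length. The task is to decide between $\W(\varrho,\varrho')\le\tau_1$ (a \emph{close} pair) and $\W(\varrho,\varrho')\ge\tau_2$ (a \emph{far} pair). Gates act on one or two arbitrary qubits and have efficiently computable entries.

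A \emph{real-amplitude circuit} starts from $\ket0^{\otimes n}$, uses CNOT gates and rotations $R_Y(\theta)=e^{-i\theta Y/2}$ with $\theta\in\frac\pi4\mathbb Z$, and discards nothing. Its work qubits count toward $n$. Throughout, $n$ exceeds a suitable absolute constant.

\section{The complexity of certification}\label{sec:results}

\begin{theorem}[Complexity of transport certification]\label{thm:main}
There is an absolute constant $c_0>0$ for which the following hold.
\begin{enumerate}
\item[\textup{(a)}] Transport certification is in $\PSPACE$.
\item[\textup{(b)}] It is $\PSPACE$-hard, under deterministic polynomial-time many-one reductions, at the tolerances
\begin{equation}\label{eq:gap}
\tau_1=n^{29/30},\qquad \tau_2=c_0n .
\end{equation}
This holds for pure states with nonnegative amplitudes, prepared by two real-amplitude circuits of depth $O(\log n)$ that differ by one CNOT gate.
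\item[\textup{(c)}] If the target is prepared by a unitary circuit on $n$ qubits of depth at most $(\log_2n)/100$, the problem at the tolerances of Eq.~\eqref{eq:gap} is in $\mathsf{BQP}$ for arbitrary generators.
\end{enumerate}
\end{theorem}

Part~(b) is the main result and occupies Secs.~\ref{sec:table} and~\ref{sec:states}. Parts~(a) and~(c) are proved in Appendix~\ref{app:upper}; the latter is a light-cone argument of the kind used in Ref.~\cite{DMTL}.

By part~(b), no polynomial-time function of the circuits, their shots, their Fisher matrices and their kernel discrepancies decides the gap unless $\PSPACE=\mathsf{BQP}$. Nor does an efficiently checkable quantum certificate exist for all close pairs, or for all far pairs, unless $\PSPACE=\mathsf{QMA}$. On our hard pairs the overlap of the states, the total variation between the Born distributions and their classical transport distance all equal $1/2$, whichever verdict is correct.

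The theorem also limits what a trained critic can express. A \emph{critic} is a circuit with one output bit. Writing $M$ for its acceptance operator and $\beta(M)=|\Tr\,M(\varrho-\varrho')|$ for its bias, Eq.~\eqref{eq:dual} makes $\frac23\beta(M)/\lambda(M)$ a lower bound on $\W$. Unrestricted critics reach $\Omega(n)$ on far pairs, by the duality of Ref.~\cite{DMTL}.

\begin{corollary}[No small critics]\label{cor:critic}
Unless $\PSPACE=\mathsf{NP}^{\mathsf{PP}}$, there is no constant $C$ such that every far pair of Theorem~\ref{thm:main}(b) has a critic of size at most $n^C$ with
\begin{equation}
\beta(M)\ge\max\bigl\{n^{-C},\ 2n^{29/30}\lambda(M)\bigr\}.
\end{equation}
\end{corollary}

The construction has a consequence for measured outputs as well. Reference~\cite{LOH} concludes that a certificate has to state which correlation orders it covers. If the order is the number of bits of a shot that a test reads adaptively, then deciding whether an order covers a given defect is itself intractable.

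\begin{corollary}[Adaptive correlation order]\label{cor:order}
Given two real-amplitude circuits of depth $O(\log n)$ with Born distributions $p_0$ and $p_1$, it is $\PSPACE$-hard to decide between the following cases.
\begin{enumerate}
\item[\textup{(a)}] A decision tree of depth at most $n^{29/30}$ tells $p_0$ from $p_1$ with certainty from one shot.
\item[\textup{(b)}] Every decision tree of depth at most $c_0n$ accepts them with probabilities that differ by at most $1/3$.
\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{A table that hides one bit}\label{sec:table}

We reduce from the truth of a quantified Boolean formula $\Phi$ of length $k$. In this section we build a random table of polynomial size and a secret bit $b$. A few adaptive reads of the table reveal $b$ if $\Phi$ is true, and many more quantum queries do not if $\Phi$ is false.

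\subsection{The protocol and its checksum}

Let $\F$ be the field with $K=2^\kappa$ elements. The protocol of Refs.~\cite{Shamir,Shen} has $k^{O(1)}$ rounds. In each round the prover sends a univariate polynomial over $\F$ of degree at most $\Delta=k^{O(1)}$, and the verifier answers with an element of $\F$. The verdict is computed from the transcript in time $(k\kappa)^{O(1)}$. Each round has a \emph{correct} polynomial of degree at most $\Delta$, determined by $\Phi$ and the earlier answers. A round is \emph{lucky} if the polynomial sent differs from the correct one but agrees with it at the answer.

We use two standard properties of the protocol. If $\Phi$ is true, sending the correct polynomials is accepted for all answers. If $\Phi$ is false, every accepted transcript contains a lucky round. Once a polynomial has been sent, at most $\Delta$ answers make its round lucky.

We cut the protocol into $N=(k\kappa)^{O(1)}$ steps, each with a \emph{move} $m_j\in\{0,1\}^2$ and a \emph{reply} $y_j\in\F$. The first $N_0$ moves spell the polynomials, and the reply to the last move of a polynomial is the answer of its round. The remaining $N-N_0\ge1$ steps correspond to the gates of a NAND circuit for the verdict, and each of these moves announces the two input bits of its gate.

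Consider the conditions that every announced bit equals the value of its source and that the last gate outputs one. A source is a constant, a transcript bit or the NAND of an earlier move. There are at most $2N$ conditions, and the $i$th has the form $\sum_jg_{ij}(m_j,y_j)=0$ with $g_{ij}\in\{0,1\}\subset\F$. Numbering them from zero, we put
\begin{equation}
\begin{split}
g_j(m,y;\alpha)&=\sum_i\alpha^i g_{ij}(m,y),\\
w_j(\alpha)&=\sum_{l\le j}g_l(m_l,y_l;\alpha).
\end{split}
\end{equation}
The \emph{checksum} $w_N$ is a polynomial in $\alpha$ of degree less than $2N$, and it does not involve the last reply $y_N$. It is the zero polynomial exactly when the transcript is accepted and all gate inputs are announced correctly.

\subsection{The table and its adversary matrix}

A \emph{cell} is a triple $c=(j,h,m)$ with layer $1\le j\le N$, $h\in\F$ and $m\in\{0,1\}^2$. A \emph{vertex} is a tuple $(j,h,\alpha,w)\in\{0,\dots,N\}\times\F^3$. In both cases we call $h$ the \emph{label}. The vertices $(0,0,\alpha,0)$ are \emph{initial}, the vertices $(N,\alpha,\alpha,0)$ are \emph{final}, and the others are \emph{free}.

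A \emph{seed} $r=(H,R,b)$ consists of an element $H(c)\in\F$ for each cell, a bit $R(v)$ for each free vertex, and a bit $b$. We extend $R$ by $0$ on initial vertices and by $b$ on final ones. The \emph{table} $z(r)\in\{0,1\}^S$ lists the bits of $H$ and, for every cell $c=(j,h,m)$ and all $\alpha,w\in\F$, the \emph{edge bit}
\begin{equation}\label{eq:edge}
R(j-1,h,\alpha,w)\oplus R\bigl(j,y,\alpha,w+g_j(m,y;\alpha)\bigr),
\end{equation}
where $y=H(c)$. The two vertices in Eq.~\eqref{eq:edge} are the tail and the head of the edge. The table has length $S=4NK(\kappa+K^2)\le8NK^3$, and the seed is shorter.

Let $\HH$ be the Hilbert space with basis $\ket r$, and define $Z_i\ket r=(-1)^{z_i(r)}\ket r$. Let $u_\pm$ be the unit vectors proportional to $\sum_r(\pm1)^b\ket r$.

\begin{proposition}[Hidden bit]\label{prop:table}
Let $T=K^{1/3}$ and suppose that $T\ge\Delta+2N$.
\begin{enumerate}
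\item[\textup{(a)}] If $\Phi$ is true, a decision tree of depth $N(\kappa+1)$ computes $b$ from $z(r)$ for every seed $r$.
\item[\textup{(b)}] If $\Phi$ is false, there is a Hermitian $\Gamma$ on $\HH$ with $\|\Gamma\|\le1$,
\begin{equation}\label{eq:gamma}
\Gamma u_\pm=\pm u_\pm,\qquad \max_i\|Z_i\Gamma Z_i-\Gamma\|\le\frac{22}{T}.
\end{equation}
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:table}. In part~(a) the honest prover traces a path from an initial to a final vertex, along which the edge bits sum to $b$. Such paths may also exist when $\Phi$ is false. The operator $\Gamma$ expresses that they cannot be found: it flips the secret together with every vertex bit outside the region explored so far.

\section{From the table to a pair of states}\label{sec:states}

The hard pair will differ by whether $b$ is copied onto one extra qubit. Its distance is small when $b$ is cheap to read.

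\begin{lemma}[Reading bounds transport]\label{lem:read}
Let a decision tree of depth $d$ compute $f:\{0,1\}^{n-1}\to\{0,1\}$, and let $U_f\ket{x,a}=\ket{x,a\oplus f(x)}$. Then $\W(\varrho,U_f\varrho U_f^\dagger)\le2d+1$ for every state $\varrho$.
\end{lemma}

For the converse we need an encoding in which an operation on a small constant fraction of the qubits can do nothing except query a few table bits.

\begin{proposition}[Encoding]\label{prop:encode}
Let $Q$ be a sufficiently large power of two, $K=Q^7$ and $N\kappa\le Q^{1/40}$. There are an isometry $V$ from $\HH$ into $n-1=\Theta(Q^{29})$ qubits and an integer $\rho=\Theta(n)$, with absolute implied constants, such that:
\begin{enumerate}
\item[\textup{(a)}] $V$ has nonnegative entries. It is implemented on the seed qubits and fresh qubits $\ket0$, with the gates of a real-amplitude circuit, in depth $O(\log n)$. The circuit can be constructed in time $n^{O(1)}$.
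\item[\textup{(b)}] Each $z_i(r)$ is a fixed function of $O(Q^{28})$ fixed bits of any string in the support of $V\ket r$.
\item[\textup{(c)}] For every Pauli string $P$ of weight at most $2\rho$, the operator $V^\dagger PV$ is zero or a phase times a product of at most $Q$ of the $Z_i$.
\end{enumerate}
\end{proposition}

The operator $V\Gamma V^\dagger$ is not yet a transport witness, since a single Pauli error leaves the code space and changes its value by one. It must be extended to all corrupted states so that it varies only by $O(1/n)$ per error. A corrupted state has many possible corrections, which differ by table queries, and we average over them with slowly varying weights.

\begin{proposition}[Lipschitz extension]\label{prop:extend}
Let $Z_1,\dots,Z_S$ be commuting Hermitian unitaries, and let an isometry $V$ satisfy Proposition~\ref{prop:encode}(c) for positive integers $\rho$ and $Q$. Let $\Gamma$ be Hermitian with $\|\Gamma\|\le1$ and $\|Z_i\Gamma Z_i-\Gamma\|\le\varepsilon$ for all $i$. If
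\begin{equation}\label{eq:small}
Q^2\varepsilon\log_2(S+1)\le\tfrac12,
\end{equation}
then there is an observable $O$ with
\begin{equation}\label{eq:O}
\lambda(O)\le4/\rho,\qquad\|OV-V\Gamma\|\le Q\varepsilon .
\end{equation}
\end{proposition}

These three statements are proved in Appendices~\ref{app:encode} and~\ref{app:extend}. We now combine them.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $K=Q^7$ and choose a power of two $Q$, larger than an absolute constant, with $N\kappa+\Delta\le Q^{1/40}$. Since $N$ and $\Delta$ are polynomial in $k$ and $\log Q$, we can take $Q=k^{O(1)}$. Propositions~\ref{prop:table} and~\ref{prop:encode} then apply. Define the $n$-qubit states
\begin{equation}\label{eq:pair}
\psi=Vu_+\otimes\ket0,\quad
\psi'=\frac{Vu_+\otimes\ket++Vu_-\otimes\ket-}{\sqrt2}.
\end{equation}
The second is proportional to $\sum_rV\ket r\otimes\ket b$, so both have nonnegative amplitudes. To prepare $\psi$, apply $R_Y(\pi/2)$ to every seed qubit and then $V$. To prepare $\psi'$, insert before $V$ a CNOT from $b$ to the last qubit.

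Suppose that $\Phi$ is true. By Propositions~\ref{prop:table}(a) and~\ref{prop:encode}(b), a decision tree of depth $O(N\kappa Q^{28})$ computes $b$ on the support of every $V\ket r$. For its function $f$ we have $U_f\psi=\psi'$, so Lemma~\ref{lem:read} gives $\W(\psi,\psi')=O(Q^{28+1/40})$. For large $Q$ this is below $n^{29/30}=\Theta(Q^{28+1/30})$.

Suppose that $\Phi$ is false. Proposition~\ref{prop:table}(b) gives $\Gamma$ with $\varepsilon=22Q^{-7/3}$. Since $S\le Q^{22}$, Eq.~\eqref{eq:small} and $Q\varepsilon\le\frac14$ hold for large $Q$. Let $O$ be the observable of Proposition~\ref{prop:extend}, acting trivially on the last qubit. Its expectation on $Vu_\pm$ is within $Q\varepsilon$ of $\pm1$, so Eq.~\eqref{eq:pair} gives
\begin{equation}
\bra\psi O\ket\psi-\bra{\psi'}O\ket{\psi'}\ge1-Q\varepsilon\ge\tfrac34 .
\end{equation}
By Eqs.~\eqref{eq:dual} and~\eqref{eq:O}, $\W(\psi,\psi')\ge\rho/8$. As $\rho=\Theta(n)$, we may fix $c_0$ so that $c_0n\le\rho/100$.
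\end{proof}

\section{Discussion and limitations}\label{sec:discussion}

The gap survives a constant rate of output noise. Replace each qubit of both states independently by the maximally mixed state with probability $\nu$. This cannot increase $\W$~\cite[Proposition~3]{DMTL}, and it moves each state by at most $\nu n$, as one sees by applying the noise one qubit at a time. For $\nu\le c_0/4$, close pairs stay close and far pairs stay at distance at least $c_0n/2$.

The hardness concerns the prepared state. For the classical transport distance between the measured outputs, which is the score used in Ref.~\cite{LOH}, Theorem~\ref{thm:main}(a) applies and Theorem~\ref{thm:main}(b) does not. A classical coupling can decode $b$ at no cost and then flip one bit. That problem is $\mathsf{NP}$-hard and in $\PSPACE$, and we have not determined its complexity. Our far pairs show that the two certificates are inequivalent even for nonnegative amplitudes: the Born distributions are at distance $1/2$ while the states are at distance $c_0n$.

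The result is asymptotic and worst-case, and the depth is counted with unrestricted connectivity. It says nothing about a few qubits or about typical trained circuits. We have not optimized the exponent $1/30$. Whether hardness extends to every factor $n^{1-\epsilon}$, next to the factor $n$ that the trace distance provides, remains open.

\section{Conclusion}\label{sec:conclusion}

Checking a transport tolerance on the state of a quantum generative model is $\PSPACE$-complete. Purity, nonnegative amplitudes, logarithmic depth, full knowledge of both circuits and a polynomial gap between the tolerances do not help. Under the usual complexity assumptions, every efficient diagnostic and every small critic therefore has blind spots. A scalable certificate must either use structure in the target, as Theorem~\ref{thm:main}(c) does, or certify a weaker distance.

\appendix
\section{Proofs}\label{app:proofs}

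\subsection{Proof of Proposition~\ref{prop:table}}\label{app:table}

\begin{proof}
(a) The tree plays the honest prover and announces all gate inputs correctly. It sets $y_0=0$ and reads the replies $y_j=H(j,y_{j-1},m_j)$ from the table, which takes $N\kappa$ queries. The checksum is then the zero polynomial. With $\alpha=y_N$, the vertices $v_j=(j,y_j,\alpha,w_j(\alpha))$ lead from an initial vertex to a final one. The $N$ edge bits $R(v_{j-1})\oplus R(v_j)$ sum to $b$.

(b) We proceed in five steps.

\textbf{Step 1 (The explored region).}
A \emph{database} $D$ is a partial function from cells to $\F$, and $|D|$ is the size of its domain. A \emph{chain} of length $j\ge0$ in $D$ is a sequence $(m_1,y_1,\dots,m_j,y_j)$ with $D(l,y_{l-1},m_l)=y_l$ for all $l\le j$, where $y_0=0$. Call $D$ \emph{good} if
\begin{enumerate}
\item[(i)] distinct cells of one layer have distinct values;
\item[(ii)] no chain contains a lucky round;
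\item[(iii)] no chain of length $N$ has $w_N(y_N)=0$.
\end{enumerate}
The empty database is good, and every restriction of a good database is good. By (i) and induction, a chain in a good database is determined by its length and its last reply.

Let $U(D)$ be the set of vertices $(j,y_j,\alpha,w_j(\alpha))$, taken over all chains of $D$ and all $\alpha\in\F$. It contains every initial vertex. If $D$ is good, it contains no final vertex, by (iii).

Suppose that $D$ is good and $D(c)=y$, with $c=(j,h,m)$. Then the tail and head in Eq.~\eqref{eq:edge} are both in $U(D)$ or both outside it. Indeed, a chain that reaches the tail extends by $(m,y)$ to the head. Conversely, the last cell of a chain that reaches the head has layer $j$ and value $y$. It equals $c$ by (i), and deleting the last step gives a chain that reaches the tail.

\textbf{Step 2 (The witness).}
Let $\ket u$ be the uniform superposition over $\F$ and $\Pi=I-\ket u\bra u$. The map $J=\ket\bot\bra u+\Pi$ is an isometry from $\mathbb C^{\F}$ to $\mathbb C^{\F\cup\{\bot\}}$. Let $\mathbf J$ apply $J$ to every cell and the identity to $(R,b)$. Reading $\bot$ as ``undefined'', we index the standard basis of the enlarged cell registers by databases.

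For $(R,b)$ we use the Hadamard basis. Its vectors are indexed by the set $\sigma$ of free vertices whose qubits are in $\ket-$, and by a bit $e$ that equals one when $b$ is in $\ket-$. With $\vartheta(t)=\max\{0,1-t/T\}$, let $\varphi$ be the diagonal operator with entries
\begin{equation}\label{eq:phi}
\varphi(D,\sigma,e)=\vartheta(|D|)\,\vartheta(|\sigma|)\,(-1)^{e+|\sigma\setminus U(D)|}
\end{equation}
for good $D$, and zero otherwise. Put $\Gamma=\mathbf J^\dagger\varphi\mathbf J$. It is Hermitian and $\|\Gamma\|\le1$. The vectors $\mathbf Ju_+$ and $\mathbf Ju_-$ are the basis vectors with empty $D$, empty $\sigma$ and $e=0,1$, so $\Gamma u_\pm=\pm u_\pm$.

\textbf{Step 3 (Stability under one new entry).}
Fix $\sigma$, $e$, a database $D$ and a cell $c=(j,h,m)$ outside its domain. Let $D_y$ extend $D$ by $c\mapsto y$, and put $a_y=\varphi(D_y,\sigma,e)-\varphi(D,\sigma,e)$. We claim that
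\begin{equation}\label{eq:stable}
\Bigl(\frac1K\sum_{y\in\F}a_y^2\Bigr)^{1/2}\le\frac5T .
\end{equation}
All $a_y$ vanish unless $D$ is good, $|D|<T$ and $|\sigma|<T$, so assume these conditions.

Exclude the values of $D$, the labels of the cells in its domain, and the labels of the vertices in $\sigma$. These are fewer than $3T$ elements. For any other $y$, the database $D_y$ satisfies (i). A new chain must use $c$, and it cannot continue beyond $c$ because no cell of $D$ has label $y$. Its prefix is the unique chain of $D$ of length $j-1$ that ends in $h$, if there is one. Hence there is at most one new chain, and only its last reply depends on $y$.

The prefix has no lucky round, so at most $\Delta$ values of $y$ violate (ii). If $j=N$, the prefix contains the whole transcript. That transcript is rejected, since $\Phi$ is false and no round is lucky. The checksum is then a nonzero polynomial independent of $y$, so fewer than $2N$ values violate (iii).

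Outside a set of at most $3T+\Delta+2N\le4T$ values, $D_y$ is therefore good. The vertices of $U(D_y)\setminus U(D)$ have label $y$ and are not in $\sigma$. The sign in Eq.~\eqref{eq:phi} is thus unchanged, and $|a_y|\le1/T$. On the exceptional set $|a_y|\le2$. The left side of Eq.~\eqref{eq:stable} is at most $1/T+2\sqrt{4T/K}=5/T$.

\textbf{Step 4 (The witness is nearly diagonal on each cell).}
Fix a cell $c$. For given $\sigma$, $e$ and a database $D$ on the other cells, $\varphi$ acts on cell $c$ as $\varphi(D,\sigma,e)I+A$, where $A=\sum_ya_y\ket y\bra y$. Conjugation by $J$ turns this into $\varphi(D,\sigma,e)I+\Pi A\Pi$. By Eq.~\eqref{eq:stable},
\begin{equation}
\begin{split}
\|A-\Pi A\Pi\|&=\bigl\|\,\ket u\bra uA+\Pi A\ket u\bra u\,\bigr\|\\
&\le2\|A\ket u\|\le10/T .
\end{split}
\end{equation}
Replacing $\Pi A\Pi$ by $A$ in every block, we obtain $\|\Gamma-\Gamma_c\|\le10/T$ for
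\begin{equation}
\Gamma_c=\sum_{y\in\F}\ket y\bra y_c\otimes\mathbf J'^\dagger\varphi_y\mathbf J' .
\end{equation}
Here $\mathbf J'$ applies $J$ to the cells other than $c$, and $\varphi_y$ is diagonal with entries $\varphi(D_y,\sigma,e)$.

\textbf{Step 5 (Queries).}
Every table bit $i$ belongs to one cell $c$. If it is a bit of $H(c)$, then $Z_i$ commutes with $\Gamma_c$.

If it is an edge bit, then in the block $H(c)=y$ the operator $Z_i$ acts only on $(R,b)$ and commutes with $\mathbf J'$. It permutes the Hadamard basis: a free endpoint of the edge is toggled in $\sigma$, a final endpoint toggles $e$, and an initial endpoint does nothing. For good $D_y$, the exponent in Eq.~\eqref{eq:phi} therefore changes modulo two by the number of endpoints outside $U(D_y)$. That number is even by Step~1. The factor $\vartheta(|\sigma|)$ changes by at most $2/T$, and for $D_y$ not good both entries vanish.

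Thus $\|Z_i\Gamma_cZ_i-\Gamma_c\|\le2/T$. With Step~4 this gives Eq.~\eqref{eq:gamma}.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:read} and Proposition~\ref{prop:encode}}\label{app:encode}

\begin{proof}[Proof of Lemma~\ref{lem:read}]
Adjoin a workspace that contains an address register. An \emph{access} is a unitary $\sum_i\ket i\bra i\otimes U_i$, where $U_i$ acts on qubit $i$ and on the rest of the workspace. Tracing out the workspace removes the blocks that are off-diagonal in the address. The reduced states before and after an access are thus $\sum_i\xi_i$ and $\sum_i\xi_i'$, with $\xi_i,\xi_i'\succeq0$ and $\Tr_i\xi_i=\Tr_i\xi_i'$, and their distance is at most one. Unitaries on the workspace alone do not change the reduced state.

Run the tree reversibly, copying each queried bit into the workspace by one access. Add the result to the last qubit, and run the tree backward. These $2d+1$ accesses implement $U_f$ and restore the workspace.
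\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:encode}]
We use the explicit CSS codes of Wills \emph{et al.}~\cite[Theorem~2 and Sec.~1.1]{Wills}, whose lengths grow geometrically. For an absolute $\gamma>0$ and every large $L$, they give in time $L^{O(1)}$ a code with at least $L$ logical qubits, length $O(L)$ and distance at least $\gamma L$. Its encoder $E$ is a CNOT circuit of depth $O(\log L)$ on the message qubits and on check qubits prepared in $\ket0$ or $\ket+$. As for every stabilizer code, $E^\dagger PE$ is zero or a phase times a Pauli string, and that string is the identity if the weight of $P$ is below the distance.

\textbf{Step 1 (Definition of $V$).}
Starting from $\ket r$, compute $z(r)$. Replace each table bit $z_i$ by the uniform superposition $\ket{\mathrm{sh}(z_i)}$ of the strings of $Q$ \emph{shares} whose parity is $z_i$. Index the shares by the field $\F_Q$.

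Since $S\le8NQ^{21}\le Q^{22}$, we can assign to the table bits distinct polynomials $f_i$ over $\F_Q$ of degree at most $21$. Form $Q^2$ \emph{blocks} indexed by $\F_Q^2$, and put share $a$ of bit $i$ into block $(a,f_i(a))$. Encode each block with the code for $L=Q^{27}$, and the seed with the code for $L=Q^{29}$, filling unused logical qubits with $\ket0$. Set $\rho=\lfloor\gamma Q^{29}/100\rfloor$.

\textbf{Step 2 (Parts (a) and (b)).}
Expanding over the value of $H(c)$ writes each table bit as a parity of at most $K+1$ conjunctions, each of at most $\kappa+1$ seed bits or their negations. Binary trees of copies, ANDs and parities compute all of them in depth $O(\log Q)$. They use $O(SK\kappa)=O(Q^{29})$ work qubits, which we then reset by uncomputation. Hence $n=\Theta(Q^{29})$. The shares of a bit are formed by adding to it the parity of $Q-1$ qubits in $\ket+=R_Y(\pi/2)\ket0$, again in logarithmic depth.

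A negation is a CNOT from a work qubit temporarily set to $R_Y(\pi)\ket0=\ket1$. For an AND we use the Margolus gate~\cite{Barenco}, made of three CNOTs and four rotations $R_Y(\pm\pi/4)$. It differs from the Toffoli gate only by a sign on one basis state whose target bit is one, so it is exact on a fresh target. The resulting $V$ has nonnegative entries, which proves (a).

The encoders permute basis strings, so the bits of a block determine its shares. Reading the $Q$ blocks on the graph of $f_i$ reveals $z_i(r)$, which proves (b).

\textbf{Step 3 (Part (c)).}
Let $P$ have weight at most $2\rho$. Call a block \emph{heavy} if $P$ has weight at least $\gamma Q^{27}$ on it. At most $Q^2/50$ blocks are heavy. On the encoded seed and on the other blocks, $E^\dagger PE$ is zero or a phase. On heavy blocks it is zero or a phase times a Pauli string on the logical qubits. Work and padding qubits contribute factors zero or one.

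Unless it vanishes, $V^\dagger PV$ is therefore diagonal, with entries
\begin{equation}
\prod_i\bra{\mathrm{sh}(z_i(r))}X^{s_i}Z^{t_i}\ket{\mathrm{sh}(z_i(r))}
\end{equation}
up to a phase independent of $r$. Here $s_i,t_i\in\{0,1\}^Q$ are supported on shares in heavy blocks. The $i$th factor vanishes for both values of $z_i$ unless $s_i$ has even weight and $t_i$ is all zeros or all ones. In those two cases it equals $1$ and $(-1)^{z_i(r)}$, respectively.

So $V^\dagger PV$ is zero or a phase times $\prod_{i\in\mu}Z_i$, where all blocks on the graph of $f_i$ are heavy for every $i\in\mu$. Two graphs share at most $21$ blocks, so any $Q/32$ of them cover at least
\begin{equation}
\frac{Q^2}{32}-\frac{21}{2}\Bigl(\frac Q{32}\Bigr)^2=\frac{43\,Q^2}{2048}>\frac{Q^2}{50}
\end{equation}
blocks. Hence $|\mu|<Q/32$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:extend}}\label{app:extend}

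\begin{proof}
Put $s=Q\log_2(S+1)\ge1$, so that $sQ\varepsilon\le\frac12$.

\textbf{Step 1 (Frames).}
A \emph{frame} is an isometry $F=PV$, with $P$ a Pauli string, taken up to a phase. Let $d(F)$ be the least weight of such a $P$. A \emph{class} is the set of all frames with a given range.

If $d(F),d(F')\le\rho$, then by hypothesis $F^\dagger F'$ is zero or unitary. In the first case the ranges are orthogonal. In the second they coincide, and $F'=F\prod_{i\in\mu}Z_i$ up to a phase, with $|\mu|\le Q$. Each class therefore contains at most $(S+1)^Q=2^s$ frames with $d\le\rho$, and any two of them satisfy
\begin{equation}\label{eq:sameclass}
\|F\Gamma F^\dagger-F'\Gamma F'^\dagger\|\le Q\varepsilon .
\end{equation}

\textbf{Step 2 (Weights).}
For a nonnegative vector $x$, define $\pi_F(x)=x_F^s/\|x\|_s^{s-1}$, with $\pi(0)=0$. Then $\sum_F\pi_F(x)=\|x\|_s$, and
\begin{equation}\label{eq:mazur}
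\|\pi(x)-\pi(x')\|_1\le2s\,\|x-x'\|_s .
\end{equation}
To see this, differentiate along the segment from $x$ to $x'$. The numerators contribute at most $s\|\dot x\|_s$ to $\|\dot\pi\|_1$, by H\"older's inequality, and the denominator contributes at most $(s-1)\|\dot x\|_s$.

Take $x_F=\max\{0,1-d(F)/\rho\}$, write $x^{\mathcal C}$ for its restriction to a class $\mathcal C$, and set
\begin{equation}\label{eq:Oprime}
O'=\sum_{\mathcal C}\sum_{F\in\mathcal C}\pi_F(x^{\mathcal C})\,F\Gamma F^\dagger .
\end{equation}

\textbf{Step 3 (Sensitivity).}
Let $P$ be a single-qubit Pauli operator. The map $F\mapsto PF$ is an involution on frames, sends classes to classes, and changes $d$ by at most one. So $PO'P$ is given by Eq.~\eqref{eq:Oprime} with $x_F$ replaced by $x'_F=x_{PF}$. Both $x_F$ and $x'_F$ vanish unless $d(F)\le\rho$, and they differ by at most $1/\rho$. On every class, Step~1 then gives $\|x-x'\|_s\le2/\rho$.

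The classes that contribute to $PO'P-O'$ have orthogonal ranges, so it suffices to bound one of them. Fix a frame $F_0$ in it with $d(F_0)\le\rho$, and add and subtract $F_0\Gamma F_0^\dagger$ in every term. By Eqs.~\eqref{eq:sameclass} and~\eqref{eq:mazur}, the contribution has norm at most
\begin{multline}
\bigl|\,\|x'\|_s-\|x\|_s\bigr|+Q\varepsilon\,\|\pi(x')-\pi(x)\|_1\\
\le\frac2\rho\,(1+2sQ\varepsilon)\le\frac4\rho .
\end{multline}

\textbf{Step 4 (The code space).}
Only the class of $V$ contributes to $O'V$. Its total weight $t$ is at least one, because $x_V=1$. Put $O=O'/t$. Then $\lambda(O)\le4/\rho$, and $OV$ is a convex combination of operators $F\Gamma F^\dagger V$. Each is within $Q\varepsilon$ of $V\Gamma$ by Eq.~\eqref{eq:sameclass}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main}(a) and (c)}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We reduce to the question whether the images of two channels meet. The input of each channel is an index in $\{1,\dots,n\}$ together with $n$ qubits. Measuring the index gives blocks $\xi_i\succeq0$ of total trace one. For $\omega\in\{\varrho,\varrho'\}$ define
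\begin{equation}
\Lambda_\omega(\xi)=\frac12\Bigl(\bigoplus_i\Tr_i\xi_i\Bigr)\oplus\frac{\omega+\tau_1\sum_i\xi_i}{2(1+\tau_1)} .
\end{equation}
Both channels have polynomial-size circuits up to exponentially small error. For a close pair, the description of the unit ball in Sec.~\ref{sec:setup} gives inputs with $\Lambda_{\varrho'}(\xi)=\Lambda_\varrho(\xi')$.

Conversely, let $\zeta=\|\Lambda_{\varrho'}(\xi)-\Lambda_\varrho(\xi')\|_1$ for arbitrary inputs. Put $Y_i=\frac12I_i\otimes\Tr_i(\xi_i-\xi_i')$ and $X_i=\tau_1(\xi_i-\xi_i'-Y_i)$. Then $\sum_i\|Y_i\|_1\le2\zeta$, $\Tr_iX_i=0$ and $\frac12\sum_i\|X_i\|_1\le\tau_1(1+\zeta)$. The remainder $\varrho-\varrho'-\sum_iX_i$ is traceless, with trace norm at most $2(1+\tau_1)\zeta+2\tau_1\zeta$. Since $\tau_1\le n$,
\begin{equation}
\W(\varrho,\varrho')\le\tau_1(1+\zeta)+n(1+2\tau_1)\zeta\le\tau_1+4n^2\zeta .
\end{equation}
For a far pair, the two images are therefore at least $\zeta_0=(\tau_2-\tau_1)/4n^2$ apart in trace norm.

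The close-images protocol~\cite{KW,RW} is a quantum interactive proof whose optimal acceptance probability is the largest squared fidelity between the two images. This is $1$ for a close pair and at most $1-\zeta_0^2/4$ for a far pair. An inverse-polynomial gap suffices for membership in $\mathsf{QIP}$~\cite{KW}, and $\mathsf{QIP}=\PSPACE$~\cite{JJUW}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let the target be $U\ket0^{\otimes n}$, so that all light cones have size at most $\ell=n^{1/100}$. Let $e_i$ be the probability that qubit $i$ of $U^\dagger\varrho'U$ reads one, and put $\bar e=\frac1n\sum_ie_i$. The observable $\sum_iU\ket1\bra1_iU^\dagger$ vanishes on the target and has $\lambda\le\ell$. By Eq.~\eqref{eq:dual}, $n\bar e\le\frac32\ell\,\W(\varrho,\varrho')$.

For the reverse bound, reset the qubits of $U^\dagger\varrho'U$ to $\ket0$ one at a time. By the gentle-measurement inequality, the $i$th reset changes the state by at most $2\sqrt{e_i}+e_i\le3\sqrt{e_i}$ in trace norm. After conjugation by $U$, this change is annihilated by tracing out the light cone of qubit $i$. Summing and using the Cauchy--Schwarz inequality gives $\W(\varrho,\varrho')\le3\ell n\sqrt{\bar e}$.

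A close pair thus has $\bar e\le\frac32n^{-7/300}$, and a far pair has $\bar e\ge\frac19c_0^2n^{-6/300}$. For large $n$, polynomially many measurements of $U^\dagger\varrho'U$ separate the two cases.
\end{proof}

\subsection{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:critic}]
Suppose that $C$ exists. Given $\Phi$, form the pair of Eq.~\eqref{eq:pair} and guess a critic of size at most $n^C$. Its bias can be estimated in $\mathsf{BQP}$. The norm $\|PMP-M\|$ is determined by the largest eigenvalues of $\frac12[I\pm(PMP-M)]$, which are acceptance operators of polynomial-size circuits. Since $\mathsf{QMA}\subseteq\mathsf{PP}$~\cite{MW}, a $\mathsf{PP}$ oracle yields estimates $\hat\beta$ and $\hat\lambda$ with additive error $\delta=n^{-C-1}/100$.

Accept if $\hat\beta-\delta>\frac32n^{29/30}(\hat\lambda+\delta)$. By Eq.~\eqref{eq:dual} this never happens on a close pair. On a far pair, the assumed critic passes with margin at least $\beta(M)/4-5n\delta>0$. Falsity of quantified Boolean formulas is then in $\mathsf{NP}^{\mathsf{PP}}\subseteq\PSPACE$, and the two classes coincide.
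\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
In the circuit for $\psi$, prepare the qubit $b$ in $\ket0$ or $\ket1$ in place of $\ket+$, and let $p_0$ and $p_1$ be the two Born distributions. The last bit is always zero and can be ignored. If $\Phi$ is true, the tree in the proof of Theorem~\ref{thm:main}(b) gives case (a).

Let $\Phi$ be false, let a tree of depth $d$ compute $f$, and let $G\ket x=(-1)^{f(x)}\ket x$. With the last qubit in $\ket-$, the unitary $U_f$ acts as $G$. Lemma~\ref{lem:read} and Eq.~\eqref{eq:dual}, applied to every input state, give $\|GO-OG\|\le6(2d+1)/\rho$. Put $v_\pm=Vu_\pm$, so that $\|Ov_\pm\mp v_\pm\|\le Q\varepsilon$. The matrix element of the commutator between $v_-$ and $v_+$ then yields
\begin{equation}
|\bra{v_-}G\ket{v_+}|\le3(2d+1)/\rho+Q\varepsilon .
\end{equation}
The left side equals $|\Pr_{p_1}(f=1)-\Pr_{p_0}(f=1)|$. For $d\le c_0n\le\rho/100$ and large $Q$, the right side is at most $1/3$.
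\end{proof}

\end{document}
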